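\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}

\title{Stratification of List Identification in the Limit:\\
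$k$ Classes for Independent Data, $2k-1$ for Ergodic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Pabbaraju and Tewari showed that in Gold's model of language identification, a list of $k$ guesses achieves exactly what $k$ ordinary learners achieve by dividing the collection among themselves. We ask whether this stratification is a general law of inference in the limit, and find that the answer depends on the independence of the data.

For i.i.d.\ data the law holds for every statistical model and every parameter in a separable metric space. For stationary ergodic data it fails, and a different law takes its place. With countably many possible answers, every $k$-list identifiable problem is a union of $2k-1$ identifiable problems. The number $2k-1$ is best possible whenever $k$ is a prime power, and $2k-o(k)$ classes are needed in general. For continuous parameters and ergodic data there is no bound at all, already for $k=2$.

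The proofs connect identification in the limit to the renaming problem of distributed computing. As a by-product we obtain a wait-free protocol that renames $r$ groups of processes with $2r-1$ names.
\end{abstract}

\section{Introduction}

A learner \emph{identifies in the limit} if it reads an infinite stream of data, makes a guess after each item, and is wrong only finitely often. Gold \cite{Gold} proposed this criterion as a model of language acquisition, and Angluin \cite{Ang80} characterized the collections of languages for which it can be met. Statisticians study the same criterion under the names of strong consistency and discernibility \cite{Cover,DP,Nobel}. In both settings many natural problems are unsolvable, and a natural relaxation is to let the learner offer $k$ guesses at a time.

Charikar, Pabbaraju and Tewari \cite{CPT} determined what this relaxation achieves in Gold's model. Their \emph{stratification theorem} says that the $k$-list identifiable collections are the unions of $k$ identifiable ones. This is far from obvious. The correct guess may wander through the list forever, and its position may depend on accidents of the data. The theorem says that each position can nevertheless be given a fixed share of the targets, on which it is eventually always right.

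Their proof uses the inclusion order on languages, and their statistical results concern independent, noiseless examples. Real text has neither property, and since Shannon its standard model has been a stationary ergodic source. This leads to the question of this paper: \emph{is a list always just a union, whatever is being identified and however the data are generated?}

\subsection{Main Results}

A \emph{collection} is an arbitrary set of pairs $(P,\theta)$, where $P$ is the law of the data stream and $\theta$ is the answer to be found. The answer could be a language, a grammar, or a real parameter. We make no assumption on how $\theta$ depends on $P$. Formal definitions are in Section~\ref{sec:prelim}.

Our main result is a stratification theorem for all stationary ergodic sources.

\begin{theorem}[Stratification for Ergodic Data]\label{thm:ub}
Every $k$-list identifiable collection with stationary ergodic sources and countably many answers is a union of $2k-1$ identifiable collections.
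\end{theorem}

The extra $k-1$ classes are a real cost of dependence.

\begin{theorem}[Optimality]\label{thm:lb}
Let $k\ge2$, and let $q$ be the largest prime power with $q\le k$. There is a $k$-list identifiable collection, with stationary ergodic sources over a finite alphabet and with finitely many answers, that is not a union of fewer than $k+q-1$ identifiable collections.
\end{theorem}

Thus the worst-case number of classes is exactly $2k-1$ for $k=2,3,4,5,7,8,9,11,\dots$, and it is $2k-o(k)$ for all $k$ by the prime number theorem. We do not determine its exact value when $k$ is not a prime power.

For independent data nothing is lost, even if the answer is a continuous parameter. In that case, identification means that the distance from the answer to the list tends to zero almost surely.

\begin{theorem}[Stratification for Independent Data]\label{thm:iid}
A collection with i.i.d.\ sources and answers in a separable metric space is $k$-list identifiable if and only if it is a union of $k$ identifiable collections.
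\end{theorem}

In the remaining case, a list can be stronger than any prescribed number of classes.

\begin{theorem}[No Bound for Continuous Answers]\label{thm:sphere}
For every $d\ge1$ there is a $2$-list identifiable collection, with stationary ergodic sources over a finite alphabet and answers in the sphere $S^d$, that is not a union of $d+1$ identifiable collections.
\end{theorem}

In summary, the number of identifiable classes needed to replace a list of size $k\ge2$ is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & discrete answers & continuous answers\\ \hline
i.i.d.\ data & $k$ & $k$\\
stationary ergodic data & $2k-1$ (tight for prime powers) & unbounded
\end{tabular}
\end{center}
Both lower bounds hold even if the classes need only be identified in probability, and even if the source determines the answer (Remark~\ref{rem:functional}). As in \cite{CPT}, learners are not required to be computable.

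\subsection{Other Related Work}

\paragraph{Lists and Teams.}
The closest work is \cite{CPT}. We take from it the stratification question, and the counting argument behind the probability threshold $k/(k+1)$. Its classes are sets of languages, while ours are sets of pairs $(P,\theta)$; Example~\ref{ex:freq} shows that this is necessary in general. Team and probabilistic identification were studied by Smith \cite{Smith}, Pitt \cite{Pitt}, and Jain and Sharma \cite{JS}. Recent work treats non-uniform list identification \cite{NU} and local minimax bounds for list estimation \cite{LE}.

\paragraph{Consistent Testing and Estimation.}
For i.i.d.\ data, conditions for consistency go back to Le Cam and Schwartz \cite{LS}, Cover \cite{Cover}, and Dembo and Peres \cite{DP}. We use the shrinking-tolerance tests of the last two works. Ermakov \cite{Erm} showed that pointwise consistent tests can be made strongly consistent, and our proof of Theorem~\ref{thm:iid} gives the same upgrade for list estimators. For ergodic data, see Nobel \cite{Nobel}, Morvai and Weiss \cite{MW}, and Ryabko \cite{Rya}. These works concern a single guess. We know of no earlier stratification theorem for dependent data.

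\paragraph{Renaming.}
In the renaming problem, $k$ asynchronous processes must choose distinct names from a small range. Attiya et al.\ \cite{ABDPR} introduced the problem, and $2k-1$ names suffice for a wait-free solution. Following the topological approach of Herlihy and Shavit \cite{HS}, Casta\~neda and Rajsbaum \cite{CR10,CR12} showed that this is optimal exactly when $k$ is a prime power. The count modulo a prime in Lemma~\ref{lem:top} is an adaptation of their lower bound.

Our upper bound corresponds to the harder \emph{group} version of renaming \cite{Gafni,AGLMT}. For $k$ groups, the best earlier bound that we know of in terms of $k$ alone is $k(k+1)/2$; see also \cite{LG}. Corollary~\ref{cor:group} improves it to $2k-1$ in the standard shared-memory model.

\section{Overview of Techniques}

One example contains the whole difficulty.

\begin{example}[Frequent Symbols]\label{ex:freq}
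Let $P$ be a stationary ergodic source over $[n]=\{1,\dots,n\}$. Call a symbol \emph{frequent} if its probability exceeds $1/(n+1)$. Let $\mcH_{n,k}$ consist of the pairs $(P,v)$ such that $P$ has at most $k$ frequent symbols and $v$ is one of them. One may think of a noisy stream of sentences from $n$ languages, at most $k$ of which are spoken above the noise level. Listing the $k$ symbols seen most often identifies $\mcH_{n,k}$. For $k\ge2$ any two answers share a source, so a stratification by answers alone would need $n$ classes.
\end{example}

With i.i.d.\ data, empirical frequencies converge at a known rate. We can therefore decide in the limit which symbols are frequent, and let the $i$th learner name the $i$th of them. With ergodic data there is no rate, and a symbol at the noise level cannot be told from one slightly above it.

For $k=2$, three learners still suffice. The first names the symbol seen most often. The other two take the two symbols seen most often, and name the numerically smaller and the numerically larger one. The first succeeds if there is one frequent symbol, and the others succeed if there are two. For general $k$ this idea uses $1+2+\dots+k$ learners.

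\paragraph{The Characterizing Condition.}
We first show that the example is universal. A collection is $k$-list identifiable exactly when one can consistently estimate a vector of scores, at most $k$ of them nonzero, in which the answer has positive score.

\paragraph{Upper Bound.}
We must then assign learners to the nonzero coordinates of a sparse vector, in a way that survives small perturbations. As the vector moves, a coordinate is handed from one learner to another, and during the handover it occupies both. Up to scale, a $k$-sparse vector has $k-1$ degrees of freedom. We build the assignment from algebraically independent constants, so that each handover uses up one degree of freedom. This gives $k+(k-1)$ learners. The count is in the spirit of general position arguments in dimension theory \cite{Ost}. The main obstacle is that infinitely many coordinates can appear under an arbitrarily small perturbation, and none of them may disturb those already present.

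\paragraph{Lower Bound.}
A learner may use any feature of the source, and not only its frequencies. We use Baire category to construct a continuous family of ergodic sources with prescribed frequencies, on which given learners are locally constant wherever they succeed. For $k=2$ the obstruction is then easy to see. Suppose that there are two learners and three symbols. Some two symbols $u,v$ are named by the same learner when each is the only frequent symbol. Move weight gradually from $u$ to $v$. Both learners are busy throughout, so they can never exchange roles, yet they must. For prime powers $k$ we replace this connectivity argument by a count of degrees.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} gives definitions, and Section~\ref{sec:cond} gives the characterizing condition. Section~\ref{sec:ub} proves Theorem~\ref{thm:ub}, Section~\ref{sec:lb} proves Theorems~\ref{thm:lb} and~\ref{thm:sphere}, and Section~\ref{sec:iid} proves Theorem~\ref{thm:iid}. Section~\ref{sec:group} treats group renaming.

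\section{Preliminaries}\label{sec:prelim}

Let $U$ be a measurable space and $\N=\{1,2,\dots\}$. A \emph{source} is a probability measure $P$ on $U^\N$. It is \emph{stationary} if it is invariant under the shift $T$. We call it \emph{ergodic} if it is stationary and every shift-invariant event has probability $0$ or $1$. Its \emph{marginal} is the law of $x_1$.

Answers lie in a separable metric space $\Theta$. ``Countably many answers'' means that $\Theta\subseteq\N$ with the discrete metric. A \emph{collection} $\mcC$ is any set of pairs $(P,\theta)$ consisting of a source and an answer.

\begin{definition}[List Identification in the Limit]
A \emph{$k$-list identifier} $\mcA$ is a sequence of measurable maps $\mcA_t:U^t\to\Theta^k$. It \emph{identifies} $\mcC$ if for every $(P,\theta)\in\mcC$,
\[
\dist\big(\theta,\mcA_t(x_1,\dots,x_t)\big)\to0\qquad P\text{-almost surely}.
\]
We then call $\mcC$ \emph{$k$-list identifiable}. For $k=1$ we say \emph{identifier} and \emph{identifiable}.
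\end{definition}

For discrete answers this says that $\theta\in\mcA_t$ for all large $t$, almost surely. A union of $k$ identifiable collections is $k$-list identifiable, by running the $k$ identifiers side by side.

We write $\ell^1$ for the space of summable real sequences, and $W_k\subseteq\ell^1$ for the set of nonnegative vectors $w$ with $1\le|\supp w|\le k$. The distance to the empty set is $\infty$.

\section{The $k$-Sparse Score Condition}\label{sec:cond}

In this section and the next, sources are ergodic and $\Theta=\N$.

\begin{definition}
A collection $\mcC$ has \emph{$k$-sparse scores} if there are a map $P\mapsto w(P)\in W_k$ and measurable nonnegative estimates $\hat w_t:U^t\to\ell^1$ such that, for every $(P,\theta)\in\mcC$, we have $w_\theta(P)>0$ and $\hat w_t\to w(P)$ in $\ell^1$, $P$-almost surely.
\end{definition}

The point of this condition is that $w(P)$ depends only on the source. The set of guesses that persist in a list can also depend on the sample path.

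\begin{proposition}\label{prop:scores}
A collection is $k$-list identifiable if and only if it has $k$-sparse scores.
\end{proposition}

\begin{proof}
Given scores, list the $k$ largest coordinates of $\hat w_t$. This list eventually contains $\supp w(P)$.

Conversely, let $\mcA$ be a $k$-list identifier for $\mcC$. Let $E_{v,N}$ be the event that $v\in\mcA_n$ for all $n\ge N$, and put
\begin{equation}\label{eq:score}
w_v(P)=\sum_{N\ge1}2^{-v-N}\max\Big\{0,\;P(E_{v,N})-\frac{k}{k+1}\Big\}.
\end{equation}
Then $w_v(P)>0$ exactly when the increasing union $E_v=\bigcup_NE_{v,N}$ has probability greater than $k/(k+1)$. This holds for $v=\theta$. Each sample path lies in at most $k$ of the events $E_v$, so $\sum_vP(E_v)\le k$. Hence at most $k$ scores are positive.

It remains to estimate $P(E_{v,N})$, which we do by a special case of Maker's ergodic theorem \cite{Maker}. Let $f_M$ be the indicator that $v\in\mcA_n$ for all $n$ with $N\le n\le M$. It depends only on $x_1,\dots,x_M$, and it decreases to the indicator $f$ of $E_{v,N}$. For every $M$,
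\[
\frac1t\sum_{j=0}^{t-1}f(T^jx)\;\le\;\frac1t\sum_{j=0}^{t-1}f_{t-j}(T^jx)\;\le\;\frac Mt+\frac1t\sum_{j=0}^{t-1}f_M(T^jx).
\]
The middle term depends only on $x_1,\dots,x_t$. Applying Birkhoff's theorem to the outer terms and then letting $M\to\infty$ shows that it converges to $P(E_{v,N})$ almost surely. Substitute these estimates into \eqref{eq:score} to define $\hat w_t$. Dominated convergence gives $\hat w_t\to w(P)$ in $\ell^1$.
\end{proof}

\begin{remark}
The proof only needs $\mcA$ to succeed with probability greater than $k/(k+1)$ on each pair. Theorem~\ref{thm:ub} therefore holds under this weaker assumption.
\end{remark}

\section{Upper Bound}\label{sec:ub}

Theorem~\ref{thm:ub} reduces to the following statement about sparse vectors.

\begin{proposition}[Robust Naming]\label{prop:open}
There are open sets $O_{i,v}\subseteq\ell^1$, for $i\in[2k-1]$ and $v\in\N$, such that:
\begin{enumerate}
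\item[(a)] $O_{i,u}\cap O_{i,v}=\emptyset$ whenever $u\ne v$;
\item[(b)] if $w\in W_k$ and $w_v>0$, then $w\in O_{i,v}$ for some $i\le2|\supp w|-1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Take scores from Proposition~\ref{prop:scores}, and let $\mcC_i=\{(P,\theta)\in\mcC:w(P)\in O_{i,\theta}\}$. These $2k-1$ collections cover $\mcC$ by (b). The $i$th identifier outputs the unique $v$ with $\hat w_t\in O_{i,v}$, or a fixed answer if there is none. If $(P,\theta)\in\mcC_i$, then almost surely $\hat w_t$ eventually stays in the open set $O_{i,\theta}$.
\end{proof}

\subsection{Assigning Slots to Schedules}

We picture large coordinates as arriving early and small ones as arriving late. A \emph{schedule} is a vector $y\in\R^\tau$ of arrival times, where $\tau\subseteq\N$ is finite and nonempty. For $\emptyset\ne\sigma\subsetneq\tau$, let
\[
\gap_y(\sigma)=\min_{u\in\tau\setminus\sigma}y_u-\max_{v\in\sigma}y_v,
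\]
and let $\gap_y(\tau)=\infty$. Call $\sigma$ a \emph{prefix} of $y$ if its gap is positive. The prefixes form a chain under inclusion, and
\begin{equation}\label{eq:gap}
\gap_{y|\sigma'}(\sigma)=\gap_y(\sigma)\qquad\text{whenever $\sigma'$ is a prefix and $\emptyset\ne\sigma\subsetneq\sigma'$.}
\end{equation}

\begin{lemma}\label{lem:slots}
One can assign a set of \emph{slots} $N_v(y)\subseteq[2|\tau|-1]$ to every schedule $y\in\R^\tau$ and every $v\in\tau$ so that:
\begin{enumerate}
\item[(N1)] the sets $N_v(y)$, $v\in\tau$, are nonempty and pairwise disjoint;
\item[(N2)] each set $\{y\in\R^\tau:i\in N_v(y)\}$ is closed;
\item[(N3)] if $v\in\sigma\subseteq\tau$ and $\gap_y(\sigma)\ge1$, then $N_v(y|\sigma)\subseteq N_v(y)$;
\item[(N4)] the assignment is invariant under order-preserving relabelings of $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix numbers $a(r,j)$ and $c(r,j,i)$ in $(0,1)$, for $1\le j\le r$ and $1\le i\le2r-1$, that are algebraically independent over $\Q$. If $v$ is the $j$th smallest element of $\sigma$, say that $(\sigma,v)$ has \emph{type} $(|\sigma|,j)$, and write $a_{\sigma,v}=a(|\sigma|,j)$ and $c_{\sigma,v,i}=c(|\sigma|,j,i)$. Order the types lexicographically.

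\paragraph{Construction.}
We use induction on $|\tau|$. The \emph{inherited} slots of $v$ are
\[
H_v(y)=\bigcup\big\{N_v(y|\sigma):v\in\sigma\subsetneq\tau,\ \gap_y(\sigma)\ge a_{\sigma,v}\big\}.
\]
Call $v$ \emph{active} in $y$ if $\gap_y(\sigma)\le a_{\sigma,v}$ for all $\sigma$ with $v\in\sigma\subsetneq\tau$. We define the \emph{new} slots $M_v(y)$ for the elements $v\in\tau$ in increasing order. For $i\in[2|\tau|-1]$, let
\begin{align*}
B_{v,i}&=\big\{y\in\R^\tau: i\in H_u(y)\text{ for some }u\in\tau,\text{ or }i\in M_u(y)\text{ for some }u<v\big\},\\
D_{v,i}(y)&=\min\{1,\dist(y,B_{v,i})\},
\end{align*}
using Euclidean distance. If $v$ is active in $y$, let $M_v(y)$ be the set of all $i\in[2|\tau|-1]$ that maximize $c_{\tau,v,i}D_{v,i}(y)$. Otherwise let $M_v(y)=\emptyset$. Finally, put $N_v(y)=H_v(y)\cup M_v(y)$.

Gaps and the functions $D_{v,i}$ are continuous, and all the defining inequalities are non-strict. So, by induction, the sets $B_{v,i}$ are closed and (N2) holds. Properties (N3) and (N4) are immediate. An active $v$ has a new slot and an inactive $v$ has an inherited one, so $N_v(y)\ne\emptyset$. The construction is unchanged if a constant is added to all arrival times.

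The function $D_{v,i}$ is first-order definable in the ordered field $\R$. Its parameters are $a$-constants, and $c$-constants of type smaller than that of $(\tau,v)$. By the Tarski--Seidenberg theorem \cite{BCR}, the number $D_{v,i}(y)$ is algebraic over the field generated by these constants and the coordinates of $y$.

\paragraph{A free slot always exists.}
We claim that if $v$ is active in $y\in\R^\tau$, then $D_{v,i}(y)>0$ for some $i$. We prove this by induction on the type of $(\tau,v)$. Translate $y$ so that one coordinate is $0$. Then $\Q(y)$ has transcendence degree at most $|\tau|-1$.

Call a pair $(\sigma,u)$ with $u\in\sigma\subseteq\tau$ a \emph{choice} if $\gap_y(\sigma)\ge a_{\sigma,u}$ and $u$ is active in $y|\sigma$. The pair $(\tau,v)$ is a choice. Distinct choices have distinct types, because prefixes form a chain. Let $\mcE$ be the set of choices of type smaller than that of $(\tau,v)$. Unrolling the recursion with \eqref{eq:gap} shows that $y\in B_{v,i}$ only if $i\in M_u(y|\sigma)$ for some $(\sigma,u)\in\mcE$. Since $B_{v,i}$ is closed, it suffices to prove that
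\[
S:=\sum_{(\sigma,u)\in\mcE}|M_u(y|\sigma)|\le2|\tau|-2.
\]
To do so, we \emph{mark} some of the constants.
\begin{itemize}
\item Suppose that $(\sigma,u)$ and $(\sigma',u)$ lie in $\mcE\cup\{(\tau,v)\}$ and $\sigma\subsetneq\sigma'$. Since $u$ is active in $y|\sigma'$, \eqref{eq:gap} gives $\gap_y(\sigma)\le a_{\sigma,u}$. Hence $a_{\sigma,u}=\gap_y(\sigma)\in\Q(y)$, and we mark $a_{\sigma,u}$. For each $u$ this applies to all its choices but the largest. So we mark at least $|\mcE|+1-|\tau|$ constants.
\item For each $(\sigma,u)\in\mcE$, fix $i_0\in M_u(y|\sigma)$, and mark $c_{\sigma,u,i}$ for every other $i\in M_u(y|\sigma)$. This marks $S-|\mcE|$ constants. By the induction hypothesis the maximum defining $M_u(y|\sigma)$ is positive, so
\[
c_{\sigma,u,i}=c_{\sigma,u,i_0}\,D_{u,i_0}(y|\sigma)\big/D_{u,i}(y|\sigma).
\]
\end{itemize}
Let $\Gamma$ be the finite set of constants with $r\le|\tau|$. Let $F$ be the field generated by $y$ and the unmarked members of $\Gamma$. All the $a$-constants in $\Gamma$ lie in $F$. By induction on types, the last display shows that all the $c$-constants in $\Gamma$ are algebraic over $F$. At least $S+1-|\tau|$ constants are marked, and $\Gamma$ is algebraically independent. Therefore
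\[
|\Gamma|\le\operatorname{trdeg}F\le(|\tau|-1)+|\Gamma|-(S+1-|\tau|).
\]
This gives $S\le2|\tau|-2$ and proves the claim.

\paragraph{Disjointness.}
By the claim, $i\in M_v(y)$ implies $y\notin B_{v,i}$. So the new slots of $v$ avoid all inherited slots, and all new slots of smaller elements. Suppose that distinct $u$ and $v$ inherit the same slot $i$, from prefixes $\sigma$ and $\sigma'$ respectively. We may assume that $\sigma\subseteq\sigma'$. By \eqref{eq:gap}, $i\in N_u(y|\sigma)\subseteq N_u(y|\sigma')$. Also $i\in N_v(y|\sigma')$, which contradicts (N1) for the smaller schedule $y|\sigma'$.
\end{proof}

\subsection{From Schedules to Open Sets}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Given $w\in W_k$, list its support as $v_1,\dots,v_r$ with $w_{v_1}\ge\dots\ge w_{v_r}$. Define a schedule $y(w)$ on the support by
\[
y_{v_1}=0,\qquad y_{v_{j+1}}-y_{v_j}=\min\{1,\log(w_{v_j}/w_{v_{j+1}})\}.
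\]
This does not depend on how ties are broken. It is continuous among vectors with a given support, and its entries lie in $[0,k]$. Let
\[
F_{i,v}=\{w\in W_k:w_v>0,\ i\in N_v(y(w))\},\qquad G_{i,v}=\bigcup_{u\ne v}F_{i,u}.
\]

We claim that every $w\in F_{i,v}$ has positive distance from $G_{i,v}$. Otherwise there are $w^n\to w$ with $w^n\in F_{i,u_n}$ and $u_n\ne v$. Put $\sigma=\supp w$ and $\tau_n=\supp w^n$. For large $n$ we have $\sigma\subseteq\tau_n$, and $\sigma$ has gap at least $1$ in $y(w^n)$. Moreover, $y(w^n)|\sigma\to y(w)$.

Pass to a subsequence on which the size of $\tau_n$ is constant, as are the positions in $\tau_n$ of $u_n$ and of the elements of $\sigma$. By (N4), we can relabel these schedules so that they share a domain $\tau\supseteq\sigma$, with $u_n$ becoming a fixed element $u\ne v$. A further subsequence converges to some $y\in[0,k]^\tau$. Then $i\in N_u(y)$ by (N2). Also $y|\sigma=y(w)$ and $\gap_y(\sigma)\ge1$, so $i\in N_v(y)$ by (N3). This contradicts (N1) and proves the claim.

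Now set $O_{i,v}=\{x\in\ell^1:\dist(x,F_{i,v})<\dist(x,G_{i,v})\}$. These sets are open and satisfy (a). By the claim $F_{i,v}\subseteq O_{i,v}$, which gives (b).
\end{proof}

\section{Lower Bound}\label{sec:lb}

\subsection{Ergodic Data Force Continuity}

\begin{lemma}\label{lem:generic}
Let $U$ be finite, and let $K$ be a finite simplicial complex. Let $w\mapsto\pi_w$ be a continuous map from $K$ to the strictly positive distributions on $U$. Suppose that we are given countably many sequences of events $(E_t)_{t\ge1}$ with $E_t\subseteq U^t$. Then there are ergodic sources $P_w$ with marginals $\pi_w$, for $w\in K$, such that for each given sequence and every $w\in K$,
\[
P_w(E_t)\to1\quad\Longrightarrow\quad\liminf_tP_{w'}(E_t)\ge\tfrac23\ \text{ for all $w'$ in a neighborhood of $w$.}
\]
\end{lemma}

\begin{proof}
Let $\mcM$ be the convex set of all stationary sources, with the distance
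\[
\|P-Q\|=\sum_{\ell\ge1}2^{-\ell}\sum_{z\in U^\ell}|P(z)-Q(z)|.
\]
It is compact and has diameter at most $2$. Let $\mcF$ be the set of continuous maps $\Phi:K\to\mcM$ such that each $\Phi(w)$ has marginal $\pi_w$. This is a complete metric space under the supremum distance. It is nonempty, since it contains the i.i.d.\ family. We show that $P_w=\Phi(w)$ works for a residual set of $\Phi$, which suffices by Baire's theorem. Note that if $G\subseteq\mcM$ is open, then $\{\Phi:\Phi(K)\subseteq G\}$ is open.

\paragraph{Step 1: Ergodicity.}
This step is a version, for families, of Parthasarathy's theorem that ergodic measures are generic \cite{Par}. For a word $z$ and $j\in\N$, let $G_{z,j}$ be the set of $P\in\mcM$ such that, for some $t$, the frequency of $z$ at the first $t$ starting positions is at $L^1(P)$-distance less than $1/j$ from $P(z)$. Each $G_{z,j}$ is open. By the ergodic theorem, their intersection is the set of ergodic sources. So the families consisting of ergodic sources form a $G_\delta$ subset of $\mcF$.

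This subset is dense. Given $\Phi$ and $L$, concatenate independent blocks of length $L$ drawn from $\Phi(w)$, and shift by a uniform element of $\{0,\dots,L-1\}$. The resulting source is ergodic, has marginal $\pi_w$, and depends continuously on $w$. Its distance from $\Phi(w)$ is at most $\sum_\ell2^{-\ell}\cdot2\ell/L=4/L$.

\paragraph{Step 2: Continuity.}
Put $b=\min_{w,u}\pi_w(u)>0$, $\gamma=b/40$, $d=\dim K$, and $\eps=\gamma/(6(d+1))$. Fix one of the given sequences and an integer $N$, and define
\[
f(P)=\inf_{t\ge N}P(E_t),\qquad Z=\overline{\{P\in\mcM:f(P)<2/3\}},\qquad Z'=Z\cap\{f\ge1-\eps\}.
\]
The set $Z'$ is closed. We show that the open set of $\Phi$ with $\Phi(K)\cap Z'=\emptyset$ is dense. This will finish the proof. Indeed, suppose that $\Phi$ avoids all of these countably many sets $Z'$, and that $P_w(E_t)\to1$. For some $N$ we have $f(P_w)\ge1-\eps$, so $P_w\notin Z$. Then $P_{w'}\notin Z$, and hence $f(P_{w'})\ge2/3$, for all $w'$ near $w$.

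Let $\Phi\in\mcF$ and $0<\eta\le b/8$. Subdivide $K$ so that $\Phi$ varies by at most $\eta/2$ on each simplex. Let $\lambda_p(w)$ be the barycentric coordinate of $w$ at a vertex $p$ of the subdivision. Call $p$ \emph{near} if $\dist(\Phi(p),Z)<\eta$. For each near $p$, choose $Q_p\in\mcM$ with $f(Q_p)<2/3$ and $\|Q_p-\Phi(p)\|<\eta$. Set
\[
\lambda(w)=\sum_{p\text{ near}}\lambda_p(w),\qquad
\Psi(w)=(1-\lambda(w))\Phi(w)+\sum_{p\text{ near}}\lambda_p(w)Q_p.
\]
Then $\|\Psi(w)-\Phi(w)\|\le2\eta\lambda(w)$. So the marginal $\mu_w$ of $\Psi(w)$ satisfies $\|\mu_w-\pi_w\|_1\le4\eta\lambda(w)$.

We now restore the marginal. Let $s=s(w)=4\eta\lambda(w)/b\le1/2$. If $s>0$, then $\nu_w=\pi_w+\frac{1-s}{s}(\pi_w-\mu_w)$ is a probability vector, and we put
\[
\Phi'(w)=(1-s)\Psi(w)+s\,\nu_w^{\otimes\N}.
\]
If $s=0$, we put $\Phi'(w)=\Psi(w)=\Phi(w)$. Then $\Phi'\in\mcF$, and
\[
\|\Phi'(w)-\Phi(w)\|\le2\eta\lambda(w)+2s\le10\eta\lambda(w)/b.
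\]
There are two cases.
\begin{itemize}
\item If $\lambda(w)\le\gamma$, then $w$ lies in a simplex with a vertex that is not near. So $\dist(\Phi(w),Z)\ge\eta/2$. Since $\|\Phi'(w)-\Phi(w)\|\le\eta/4$, we get $\Phi'(w)\notin Z$.
\item If $\lambda(w)>\gamma$, then some $Q_p$ has weight more than $\gamma/(2(d+1))=3\eps$ in the mixture $\Phi'(w)$. For some $t\ge N$, this $Q_p$ gives the complement of $E_t$ probability more than $1/3$. So $f(\Phi'(w))<1-\eps$.
\end{itemize}
Thus $\Phi'$ avoids $Z'$. It is within $10\eta/b$ of $\Phi$, and $\eta$ can be arbitrarily small.
\end{proof}

\subsection{The Topological Obstruction}

Let $K_{n,k}$ be the complex of probability vectors on $[n]$ with at most $k$ nonzero entries. An \emph{$m$-naming} of $K_{n,k}$ is a family of relatively open sets $O_{i,v}$, for $i\in[m]$ and $v\in[n]$, such that $O_{i,u}\cap O_{i,v}=\emptyset$ for $u\ne v$, and $\{w:w_v>0\}\subseteq\bigcup_iO_{i,v}$ for every $v$.

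\begin{lemma}\label{lem:top}
Let $q\le k$ be a power of a prime $p$. If $n$ is large enough, then every $m$-naming of $K_{n,k}$ has $m\ge k+q-1$.
\end{lemma}

\begin{proof}
We first reduce to $k=q$. The vertex $e_n$ lies in some $O_{i,n}$. For small $\delta>0$, the map $w\mapsto(1-\delta)e_n+\delta w$ sends all of $K_{n-1,k-1}$ into $O_{i,n}$. Pulling back the sets $O_{i',v}$ with $i'\ne i$ and $v<n$ gives an $(m-1)$-naming of $K_{n-1,k-1}$. We repeat this $k-q$ times.

So let $k=q$, and suppose that $m\le2k-2$. By adding empty sets we may take $m=2k-2$. Define
\[
O_v^+=\bigcup_{i<k}O_{i,v},\qquad O_v^-=\bigcup_{i\ge k}O_{i,v},\qquad
g_v^\pm(w)=w_v\min\{1,\dist(w,K_{n,k}\setminus O_v^\pm)\}.
\]
The functions $g^\pm_v$ are Lipschitz, and $g_v^++g_v^->0$ exactly where $w_v>0$. For $\beta\in(0,\infty)^n$, define $h:K_{n,k}\to\R^n$ by $h_v=\beta_vg_v^+-g_v^-$. Each point lies in at most $k-1$ of the sets $O_v^+$, and in at most $k-1$ of the sets $O_v^-$. Hence
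\begin{equation}\label{eq:signs}
h(w)\text{ has at most $k-1$ positive entries and at most $k-1$ negative entries.}
\end{equation}

We can choose $\beta$ so that $h$ never vanishes. Indeed, if $h(w)=0$ and $\supp w=\sigma$, then $g^+_v(w)>0$ and $\beta_v=g_v^-(w)/g_v^+(w)$ for all $v\in\sigma$. So $\beta|\sigma$ lies in a locally Lipschitz image of a subset of a $(|\sigma|-1)$-dimensional simplex. Such an image is a null set in $\R^\sigma$, so almost every $\beta$ works.

Now $h/\|h\|_1$ maps $K_{n,k}$ to the boundary of the cross-polytope in $\R^n$. The faces of that boundary are the simplices $[\sigma,\xi]=\operatorname{conv}\{\xi_ve_v:v\in\sigma\}$, with $\xi\in\{+,-\}^\sigma$. The face $\sigma$ of $K_{n,k}$ is mapped into $\bigcup_\xi[\sigma,\xi]$, which has the same dimension. So the map is cellular, and it induces a map of cellular chain complexes \cite[Section 2.2]{Hat} of the form
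\[
[\sigma]\longmapsto\sum_{\xi\in\{+,-\}^\sigma}\deg(\sigma,\xi)\,[\sigma,\xi],\qquad\deg(\sigma,\xi)\in\mathbb Z.
\]
Here all simplices are oriented by the order on $[n]$. The chain map commutes with the boundary operator. Comparing coefficients gives, for $v\in\sigma$ and $\xi\in\{+,-\}^{\sigma\setminus v}$,
\[
\deg(\sigma,(\xi,+))+\deg(\sigma,(\xi,-))=\deg(\sigma\setminus v,\xi),
\]
where the added sign is at $v$. With $\deg(\emptyset)=1$, this also holds when $\sigma$ is a vertex. Thus $\deg(\tau,\cdot)$ is an integer-valued signed measure on $\{+,-\}^\tau$ of total mass $1$, whose marginals are the measures $\deg(\sigma,\cdot)$.

Let $\alpha_\sigma$ be the value of $\deg(\sigma,\cdot)$ on the all-plus vector, and let $|\tau|=k$. By \eqref{eq:signs}, the map misses the interiors of the all-plus and all-minus faces over $\tau$, so both have coefficient $0$. Expanding the all-minus coefficient by inclusion--exclusion gives
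\[
0=\sum_{\sigma\subseteq\tau}(-1)^{|\sigma|}\alpha_\sigma=1+\sum_{\emptyset\ne\sigma\subsetneq\tau}(-1)^{|\sigma|}\alpha_\sigma.
\]
If $n$ is large in terms of $k$, Ramsey's theorem provides a $k$-set $\tau$ on whose subsets $\alpha_\sigma\bmod p$ depends only on $|\sigma|$. Since $k$ is a power of $p$, the prime $p$ divides $\binom kr$ for $0<r<k$. The display then reads $0\equiv1\pmod p$, a contradiction.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $n$ from Lemma~\ref{lem:top}, and consider the $k$-list identifiable collection $\mcH_{n,k}$ of Example~\ref{ex:freq}. Suppose that it is a union of $m$ collections with identifiers $\mcA^1,\dots,\mcA^m$. Apply Lemma~\ref{lem:generic} with $K=K_{n,k}$, marginals $\pi_w(v)=(1+w_v)/(n+1)$, and the events $\{\mcA^i_t=v\}$. Let $O_{i,v}$ be the interior of
\[
\big\{w\in K:\liminf_tP_w(\mcA_t^i=v)\ge2/3\big\}.
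\]
For fixed $i$ these sets are pairwise disjoint. If $w_v>0$, then $(P_w,v)\in\mcH_{n,k}$, so $P_w(\mcA^i_t=v)\to1$ for some $i$. Lemma~\ref{lem:generic} then gives $w\in O_{i,v}$. We have obtained an $m$-naming, so $m\ge k+q-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $K$ be a triangulation of the projective space $S^d/\{\pm1\}$. For a large enough finite alphabet $U$, choose a continuous injection $\pi$ of $K$ into the strictly positive distributions on $U$. Let $\mcC$ consist of the pairs $(P,\theta)$ such that $\theta\in S^d$ and $P$ is ergodic with marginal $\pi_{[\theta]}$. To $2$-list identify $\mcC$, output a pair $\pm\hat\theta$ for which $\pi_{[\hat\theta]}$ is closest to the empirical distribution.

Suppose that $\mcC$ is a union of $m$ collections with identifiers $\mcA^1,\dots,\mcA^m$. Cover $S^d$ by finitely many open caps $B$ of Euclidean diameter less than $1$, and apply Lemma~\ref{lem:generic} to the events $\{\mcA^i_t\in B\}$. Let $O_i$ be the set of $\theta$ such that, for one of the caps $B\ni\theta$, we have $\liminf_tP_w(\mcA^i_t\in B)\ge2/3$ for all $w$ near $[\theta]$. The sets $O_i$ are open, and they cover $S^d$ by the lemma. None contains an antipodal pair, because caps containing $\theta$ and $-\theta$ are disjoint. The Lusternik--Schnirelmann theorem \cite{Mat} says that in any cover of $S^d$ by $d+1$ open sets, some set contains an antipodal pair. Hence $m\ge d+2$.
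\end{proof}

\begin{remark}\label{rem:functional}
Both proofs use only convergence in probability. They can also be made to give collections with one answer per source. Add a blank symbol, which the list identifier ignores, and fix $m$ just below the claimed bound. There are continuum many $m$-tuples of identifiers; index them by $r\in(0,1)$. Run the proof against the $r$th tuple with marginals $(1-r)\pi_w+r\,\delta_{\mathrm{blank}}$. This gives a pair $(P_r,\theta_r)$ on which all $m$ identifiers fail. The sources $P_r$ are distinct, and the collection of these pairs defeats every tuple.
\end{remark}

\section{Stratification for Independent Data}\label{sec:iid}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
One direction was noted in Section~\ref{sec:prelim}. For the other, we need only a $k$-list identifier $\mcA$ such that
\[
\liminf_nP\big(\dist(\theta,\mcA_n)<\eps\big)>\frac k{k+1}\qquad\text{for all }(P,\theta)\in\mcC\text{ and }\eps>0.
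\]
Below, a \emph{ball} is an open ball with a specified rational radius and a specified center in a fixed countable dense set. A \emph{certificate} is a pair $(B,N)$, where $B$ is a ball and $N\in\N$. It is \emph{valid} for $P$ if
\[
P(\mcA_n\text{ meets }B)\ge\frac k{k+1}+\frac1N\qquad\text{for all }n\ge N.
\]
Every ball containing $\theta$ has a valid certificate. No $k+1$ pairwise disjoint balls all have valid certificates, since a list meets at most $k$ of them.

\paragraph{Step 1: Validity can be decided in the limit.}
At time $t$, for each $n\le\sqrt t$, estimate $P(\mcA_n\text{ meets }B)$ from $\lfloor\sqrt t\rfloor$ disjoint blocks of length $n$. By Hoeffding's inequality, the probability that some estimate errs by more than $t^{-1/8}$ is at most $2\sqrt t\exp(-2\lfloor\sqrt t\rfloor t^{-1/4})$. This is summable in $t$. Accept $(B,N)$ if the estimates for all $N\le n\le\sqrt t$ are at least $\frac k{k+1}+\frac1N-t^{-1/8}$. By the Borel--Cantelli lemma, almost surely the verdict on each certificate is eventually correct.

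\paragraph{Step 2: A deterministic procedure.}
Fix a sequence of certificates in which each one occurs infinitely often. Given verdicts on the certificates, the following procedure reads the sequence and maintains balls $B_1,\dots,B_r$, starting with $r=0$. On reading an accepted certificate $(B,N)$:
\begin{enumerate}
\item[(i)] if $r<k$ and $B$ has positive distance from every $B_i$, it appends $B$ as $B_{r+1}$;
\item[(ii)] if $B$ has distance zero from exactly one $B_i$, and at most half the radius of $B_i$, it replaces $B_i$ by $B$.
\end{enumerate}
In all other cases it does nothing. Whatever the verdicts, the balls stay at positive distance from one another. Also, if $B_i$ has radius $\rho$ at some step, then all its later centers are within $\frac32\rho(1+\frac12+\cdots)=3\rho$ of its center at that step.

Fix $(P,\theta)\in\mcC$, and run the procedure with the true verdicts. We claim that some $B_i$ is replaced infinitely often and has centers converging to $\theta$. Suppose not. After some step, $r$ is constant, and each $B_i$ is either frozen or replaced infinitely often. In the latter case its radii tend to zero, and its centers form a Cauchy sequence that does not converge to $\theta$. So these balls eventually stay at distance at least some $\eta>0$ from $\theta$.

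Choose a ball $B\ni\theta$ whose diameter is less than $\eta$ and less than all distances between frozen balls, and whose radius is at most half of every frozen radius. Consider a late occurrence of a valid certificate for $B$. If $B$ has distance zero from some $B_i$, then that ball is frozen and unique, and (ii) replaces it. Otherwise $B,B_1,\dots,B_r$ are disjoint and all have valid certificates, so $r<k$ and (i) applies. Both outcomes are impossible, which proves the claim.

\paragraph{Step 3: The classes.}
Let $\mcC_i$ consist of the pairs for which the claim holds with index $i$. The $i$th identifier, at time $t$, runs the procedure for $t$ steps with the time-$t$ verdicts of Step 1. It outputs the center of $B_i$, or a fixed answer if $B_i$ is undefined.

Let $(P,\theta)\in\mcC_i$ and $\eps>0$. Choose a step $j$ of the true run at which $B_i$ has radius less than $\eps$. Almost surely, for all large $t$, the simulated run agrees with the true run for $j$ steps. The output and $\theta$ are then both within $3\eps$ of the center at step $j$. So the output converges to $\theta$ almost surely.
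\end{proof}

\section{An Application to Group Renaming}\label{sec:group}

In \emph{loose group renaming} \cite{Gafni,AGLMT}, finitely many asynchronous processes communicate through read/write registers. Each belongs to a group $v\in[n]$ and must output a name. Processes from different groups must output different names. A protocol is \emph{wait-free} if every process finishes in finitely many of its own steps.

\begin{corollary}\label{cor:group}
For any number of processes there is a wait-free protocol for loose group renaming that uses only the names $1,\dots,2r-1$ when $r$ groups participate.
\end{corollary}

\begin{proof}
We use approximate agreement. Processes propose points of the probability simplex $\Delta$ on $[n]$, and obtain points in the convex hull of the proposals that are pairwise within a prescribed $\ell^1$-distance. This can be done wait-free by repeatedly writing to a fresh array, taking an atomic snapshot \cite{AADGMS}, and averaging the values seen. The snapshots are nested, so with $L$ processes each repetition multiplies the diameter by at most $1-1/L$.

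Take the sets of Proposition~\ref{prop:open} with $k=n$. By compactness, applied to each face of $\Delta$, for every $\eps>0$ there is $\rho(\eps)>0$ with the following property. If $w\in\Delta$ and $w_v\ge\eps$, then the ball of radius $\rho(\eps)$ about $w$ lies in some $O_{i,v}$ with $i\le2|\supp w|-1$. Put $\eps_1=1$, $\delta_j=\eps_j/(2n)$ and $\eps_{j+1}=\min\{\delta_j,\rho(\delta_j)/6\}$.

A process of group $v$ starts with $w=e_v$. In round $j$ it proposes $(1-\eps_j)w+\eps_je_v$ to an approximate agreement with precision $\eps_{j+1}$, and lets $w$ be the result. If $w_v\ge\delta_j$, it outputs an index $i$ as above, for $\eps=\delta_j$, and stops. All points are supported on participating groups, so $i\le2r-1$.

Every result of round $j$ or later is within $\eps_{j+1}+2\sum_{j'>j}\eps_{j'}\le5\eps_{j+1}<\rho(\delta_j)$ of every result of round $j$. So if a member of group $v$ outputs $i$ in round $j$, all these results lie in $O_{i,v}$. No other group can then output $i$ in round $j$ or later, which proves that different groups get different names.

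Finally, any result of round $j$ gives weight at least $\eps_j/n$ to some group that entered that round. All results of the round give this group weight at least $\delta_j$, so none of its members enters round $j+1$. Hence there are at most $n$ rounds.
\end{proof}

\end{document}
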